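# Minimax Regret for Contextual Bandits with Unknown Clusters and Low-Rank Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the contextual bandit with $N$ arms and linear rewards in dimension $d$, where the arms form a few unknown clusters or, more generally, lie in an unknown low-dimensional subspace. Contexts are i.i.d. from an arbitrary unknown distribution, and we assume no separation, dominance or incoherence. For fixed rank, $N\ge d$ and horizon $T\ge Nd^2$, we prove that the minimax regret is $d^{1/4}\sqrt{NT}$ up to logarithmic factors. This lies strictly between the rate $\sqrt{dNT}$ obtained by ignoring the structure and the rate $\sqrt{NT}$ suggested by counting parameters. For a fixed number of clusters, a polynomial-time algorithm attains the minimax rate for all $N$ and $d$. Finally, we show that adaptively chosen contexts can remove the benefit of the structure.

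## 1 Introduction

In a linear contextual bandit, the learner sees a context $x\in\mathbb R^d$, plays one of $N$ arms, and receives a reward with mean $x^\top\theta_a$. Learning the vectors $\theta_a$ separately gives regret $\tilde O(\sqrt{dNT})$ [Chu et al., 2011]. This is wasteful in a recommender system, where many products appeal to the same users.

Carlsson et al. [2021] exploit a given clustering of the arms by multi-level Thompson sampling. They bound the regret without contexts, under a dominance assumption, and leave open when their contextual algorithm has sublinear regret. We address the underlying question of how much any learner can gain from such structure.

If the learner knows $K$ clusters of identical arms, the regret falls to $\tilde O(\sqrt{KdT})$. If the clusters are unknown, the model still has only about $Kd+N$ parameters, so one might expect regret $\sqrt{(Kd+N)T}$. We show that this is unattainable. Each arm costs $\sqrt d$, which is the price of *testing* a linear model. Estimating one costs $d$.

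**Our Contributions.**

- For $K$ unknown clusters, we give a polynomial-time algorithm with regret $\tilde O\big(\sqrt{(K^3N\sqrt d+K^2d)T}\big)$ (Theorem 5).
- For rank $r$ and $N\ge d$, we obtain regret $\tilde O(r^{3/2}d^{1/4}\sqrt{NT})$ (Theorem 10). This is our main result. The arms may all be different, and the theorem extends to clusters of positive width. The algorithm uses exhaustive search.
- We prove a lower bound of order $\sqrt{dT}+(rd)^{1/4}\sqrt{NT/\log T}$, for rank $r$ and $r+1$ clusters (Theorem 6). Both upper bounds therefore have the optimal dependence on $N$, $d$ and $T$, up to logarithms.
- With adaptive contexts and $N=d$, two unknown clusters already force regret $\tilde\Omega(\sqrt{dNT})$ (Theorem 7).

All proofs are in Appendix A.

## 2 Contextual Bandit with Unknown Clusters of Arms

Contexts lie in a known set $\mathcal X\subseteq[-1,1]^d$. A vector $\theta\in[-1,1]^d$ is *admissible* if $|x^\top\theta|\le1$ on $\mathcal X$. This covers the usual setting of two Euclidean unit balls. Each arm $a\in[N]$ has an unknown admissible vector $\theta_a$, and we write $\mu(x,a)=x^\top\theta_a$.

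In round $t$ a context $x_t$ is drawn independently from an unknown distribution $\nu$. The learner plays $a_t$ and receives $y_t\in[-1,1]$. The conditional law of $y_t$ depends only on $(x_t,a_t)$ and has mean $\mu(x_t,a_t)$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a\mu(x_t,a)-\mu(x_t,a_t)\Big).$$

We consider two kinds of structure.

**Disjoint Clusters.** The vectors $\theta_a$ take at most $K$ distinct values.

**Low Rank.** There are admissible vectors $\theta_a^\circ$, spanning a space of dimension at most $r\le d$, with $|x^\top(\theta_a-\theta^\circ_a)|\le\zeta$ for all $a$ and $x\in\mathcal X$. We call $\zeta\in[0,1]$ the width. An example is $r$ clusters within which mean rewards differ by at most $\zeta$.

The learner knows $T$, and either $K$ or $(r,\zeta)$.

**Conventions.** The upper bounds are trivial unless $T\ge\max(N,d,200)$, so we assume this when proving them. Put $\lambda=T^{-4}$ and $\Lambda=\lceil C_0\log T\rceil$, where $C_0$ is a large absolute constant. The notation $\tilde O$ hides absolute constants and fixed powers of $\Lambda$.

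A probability is *negligible* if it is at most $T^Ce^{-c\Lambda}$ for absolute constants $c,C>0$. "With high probability" (w.h.p.) means outside an event of negligible probability. We take $C_0$ large enough that all such probabilities below sum to at most $T^{-3}$.

### 2.1 Elimination with Masks

A *mask* $A$ assigns a set of arms $A(x)$ to each context. A *completion procedure of cost* $\Gamma\ge1$ receives a mask with nonempty values, an accuracy $\epsilon\in(0,1]$ and an integer $B\le T$. It runs for $\tilde O(B)$ rounds, plays only arms in $A(x_t)$, and returns a function $f$ such that
$$\mathbb E\,\nu\{x:\ |f(x,a)-\mu(x,a)|>\epsilon\text{ for some }a\in A(x)\}\le\tilde O\Big(\frac{\Gamma}{B\epsilon^2}\Big).\tag{1}$$
This is trivial if $B\epsilon^2$ is smaller than $\Gamma$ times a fixed power of $\Lambda$. We may therefore assume $B\ge\Lambda^4$ and $\epsilon\ge T^{-1/2}$.

> **Algorithm 1: ELIMINATE**
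>
> Set $A_0(x)=[N]$. For $\ell=0,1,\dots$:
> 1. Put $\epsilon_\ell=2^{-\ell}$ and $B_\ell=\lceil\sqrt{\Gamma T}/\epsilon_\ell\rceil$. If $B_\ell>T$, play arms in $A_\ell(x_t)$ until the end.
> 2. Otherwise run the completion procedure on $(A_\ell,\epsilon_\ell,B_\ell)$ and obtain $f_\ell$.
> 3. Set $A_{\ell+1}(x)=\{a\in A_\ell(x): f_\ell(x,a)\ge\max_{a'\in A_\ell(x)}f_\ell(x,a')-2\epsilon_\ell\}$.

**Lemma 1.** *If (1) holds at every level, Algorithm 1 satisfies $\mathbb E[R_T]=\tilde O(\sqrt{\Gamma T})$.*

Our procedures work in *batches* of $2B$ rounds. When no arm is prescribed, they play any arm allowed by the current level of Algorithm 1. The *contexts of a batch* are its first $B$ contexts.

To *sample with rates* $\psi_a:\mathcal X\to[0,1]$, draw $L\sim\mathrm{Poisson}(B)$. In each of the first $L$ rounds of the batch, if $\sum_a\psi_a(x_t)\le1$, assign the round to arm $a$ with probability $\psi_a(x_t)$, play that arm and record the reward. By Poisson thinning, the records of the arms can be coupled to *independent* labeled Poisson samples with intensities $B\psi_a\nu$. The coupling fails with probability at most
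$$e^{-B/3}+BN\,\nu\Big\{x:\sum_a\psi_a(x)>1\Big\}.\tag{2}$$

We use three polynomial-time estimators. The first handles the unknown and possibly ill-conditioned context distribution. It needs no rewards, so the same batches can serve many sets $R$.

**Lemma 2.** *Let $R\subseteq\mathcal X$ be known and $0<s\le B/\Lambda^4$. From the contexts of $\Lambda^2$ batches one can compute a matrix $V\succeq\lambda I$ and a weight $\varphi:\mathcal X\to[0,1]$ supported on $R$, with the following properties. The weight equals one on the core $R^\circ=\{x\in R:\|x\|_{V^{-1}}\le1\}$, and $\varphi(x)\|x\|_{V^{-1}}^2\le e$ everywhere. Moreover, w.h.p.,*
$$e^{-3}V\preceq\lambda I+s\int\varphi\,xx^\top d\nu\preceq e^3V,\qquad \nu(R\setminus R^\circ)\le e^3d/s.$$

**Lemma 3.** *Let $\varphi$ come from Lemma 2 with $s=B/\Lambda^4$. Suppose we have $\Lambda$ independent Poisson samples of intensity $n\varphi\nu$, where $0<n\le2T$. Suppose the labels lie in $[-2,2]$ and have conditional mean $x^\top\gamma$, with $\gamma\in[-2,2]^d$. Put $q=\int\varphi\,(x^\top\gamma)^2d\nu$. There is a test that w.h.p. fires if $q\ge b\sqrt d/n$, and w.h.p. is silent if $q\le\sqrt d/n$. Here $b\ge1$ is an absolute constant.*

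**Lemma 4.** *Let $p\in(0,1]$ and $\eta\in[1/T,1]$, and let $R^\circ$ come from Lemma 2 with $s=Bp\eta^2/\Lambda^4$. From a Poisson sample of arm $a$ with intensity $Bp\mathbf 1_R\nu$, one can compute $\tilde\theta_a$ such that, for each fixed $x\in R^\circ$, w.h.p. $|x^\top(\tilde\theta_a-\theta_a)|\le\eta$.*

### 2.2 Regret Analysis SPLIT

For disjoint clusters we maintain a partition of the arms into *groups*, starting from a single group. All arms of a group $G$ are allowed on the same set of contexts $R_G$.

> **Algorithm 2: SPLIT**
> 1. Apply Lemma 2 to each $R_G$ with $s=B/\Lambda^4$, obtaining $\varphi_G$.
> 2. For $\Lambda$ batches, sample each $a\in G$ with rate $\varphi_G/N$.
> 3. For each pair $a,a'\in G$, merge their samples batch by batch, negate the labels of $a'$, and apply Lemma 3. Link the pair if the test is silent. The connected components are the new groups.
> 4. Estimate one arm of each new group by Lemma 4, with $R=R_G$ for its parent $G$, $p=1/K$ and $\eta=\epsilon/2$. Use this estimate to predict every arm of the group.

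If more than $K$ groups ever appear, the learner plays arbitrarily from then on.

**Theorem 5.** *With at most $K$ disjoint clusters, Algorithm 1 with SPLIT runs in polynomial time and satisfies*
$$\mathbb E[R_T]\le\tilde O\Big(\sqrt{(K^3N\sqrt d+K^2d)\,T}\Big).$$

### 2.3 Lower Bounds

**Theorem 6.** *Let $N\ge2$, $1\le r\le d$ and $T\ge Nd^2$. For every policy there is an instance in the Euclidean unit balls, with rank at most $r$, width zero and at most $r+1$ clusters, such that*
$$\mathbb E[R_T]\ge c\Big(\sqrt{dT}+(rd)^{1/4}\sqrt{NT/\log T}\Big).$$
*Here $c>0$ is absolute. The bound holds even if $\nu$ is known.*

Thus, for fixed $K\ge2$ and $T\ge Nd^2$, the minimax regret is $\tilde\Theta\big(\sqrt{(N\sqrt d+d)T}\big)$.

**Clustering Errors and Regret.** In these instances all but $r$ arms are identical. The lower bound therefore also applies to a learner who is given a clustering that may misplace $r$ arms. One misplaced arm is enough to bring back the dependence on $N$.

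The next result concerns contexts chosen as a function of the history.

**Theorem 7.** *Let $N\ge d\ge8$ and $T\ge d^3$. There is an adaptive rule for choosing unit contexts under which every policy has $\mathbb E[R_T]\ge c\,d\sqrt{T/\log T}$ on some instance with two clusters and rank one.*

## 3 Contextual Bandit with Low-Rank Arms

Under low rank there may be no two equal arms, and elimination can leave each arm active on its own region. Regression predicts well on average over the mask. Its rare errors, however, may fall exactly on the best arm of each context. We locate these errors in a small *container*, and then repeat with the container as the new mask.

Throughout this section $N\ge d$. Put $h=2r\Lambda$, and let $\mathcal W$ be the grid of spacing $T^{-2}$ in $[-1,1]^{2r}$.

### 3.1 Containers

The *greedy rule* starts from $\Sigma=\lambda I_{2r}$ and is offered vectors $w\in\mathcal W$ one at a time. If $\|w\|_{\Sigma^{-1}}>1$, it accepts $w$ and adds $ww^\top$ to $\Sigma$.

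Suppose we are given a set of *regular* pairs $(x,a)$, a number $Y(x,a)$ for each of them, a finite list of contexts called the *pool*, and parameters $\eta,k>0$. A *pool pair* is a regular pair whose context is in the pool, counted with multiplicity.

A regular pair is *quiet* if $|Y|\le2\eta$, *loud* otherwise, and *gross* if $|Y|>8h\eta$. An arm is *tame* if it has at most $k$ loud pool pairs.

A *fingerprint* is a finite list $F$ of pairs $(a_i,w_i)\in[N]\times\mathcal W$. It defines a container as follows.

1. For each context $x$, offer the greedy rule, in order, the vectors $w_i$ for which $(x,a_i)$ is quiet. Call the resulting matrix $\Sigma_x$. A vector $w$ is *exposed at* $x$ if $\|w\|_{\Sigma_x^{-1}}>1$.
2. A vector $w\in\mathcal W$ is *plausible for* $a$ if it is exposed at $x$ for at most $2k$ pool pairs $(x,a)$.
3. Offer all vectors plausible for $a$, in a fixed order, to a fresh copy of the greedy rule. Let $U_a$ be the set of accepted vectors.
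4. The container $X^F$ consists of the regular pairs $(x,a)$ for which some vector in $U_a$ is exposed at $x$.

Computing $X^F$ requires $Y$ only on the arms listed in $F$.

**Lemma 8.** *The greedy rule accepts at most $h$ vectors, and every container has at most $2kh$ pool pairs per arm.*

*Suppose also that $\eta^2\ge2r\lambda$, that pool pairs involve at most $n_0$ members of the pool, and that $|Y(x,a)-z(x)^\top w^*_a|\le2\eta$ on all pool pairs, for some $z(x)\in[-1,1]^{2r}$ and $w^*_a\in\mathcal W$. Then for every set $S$ of arms there is a fingerprint of length at most $n_0h/k$, with arms in $S$, whose container includes all gross pool pairs of all tame arms in $S$.*

### 3.2 Regret Analysis SHRINK

SHRINK receives a mask whose nonempty values have sizes in $(D/2,D]$, where $1\le D\le2N$. Write $R_a=\{x:a\in A(x)\}$ and $\|A\|=\sum_a\nu(R_a)$. Set
$$\eta=\frac{\epsilon}{9h},\qquad\kappa=\frac{\Lambda^5d}{B\eta^2},\qquad m=\frac{128h^2N}{D}.$$
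Let $\mathcal H$ be a minimum-size family of admissible models of rank at most $r$ that approximates every such model within $1/T$ on $\mathcal X\times[N]$.

> **Algorithm 3: SHRINK** (each step uses fresh batches)
>
> **1. Fit.** For $B$ rounds, play uniformly from $A(x_t)$ whenever it is nonempty. Let $\hat\mu$ be the least-squares fit in $\mathcal H$. If $D\le\sqrt d$, return $f=\hat\mu$ and the empty mask.
>
> **2. Audit.** Apply Lemma 2 to each $R_a$ with $s=B/\Lambda^4$, obtaining $\varphi_a$ and a *first core*. Draw independent $\omega_a=\min(D,1/\xi_a)$, with $\xi_a$ uniform on $(0,1)$. Sample for $\Lambda$ batches with rates $\omega_a\varphi_a/(\Lambda^2D)$. Apply Lemma 3 to each arm's residual labels $y-\hat\mu(x,a)$, and let $S$ be the set of arms whose tests fire. Repeat with new $\omega_a$ and new samples to obtain an independent copy $S'$.
>
> **3. Estimate.** Count the contexts of a batch that lie in $R_a$. Put $\hat m_a=(\text{count}+\Lambda)/B$ and $p_a=\min(1/\Lambda,\kappa/\hat m_a)$. Call $x$ *crowded* if $\sum_{a\in S'\cap A(x)}p_a>1/4$, and let $R'_a$ be $R_a$ without the crowded contexts. Apply Lemma 2 to every $R_a'$ with $s=Bp_a\eta^2/\Lambda^4$, obtaining a *second core*. A pair $(x,a)$ is regular if $x$ lies in both cores of $a$. Sample the arms in $S$ with rates $p_a\mathbf 1_{R'_a}$, compute $\tilde\theta_a$ by Lemma 4, and put $Y(x,a)=x^\top\tilde\theta_a-\hat\mu(x,a)$.
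>
> **4. Contain.** Take the contexts of a batch as the pool. Let $n_0$ of them have nonempty masks, and put $k=n_0D/(128hN)$. Find a fingerprint $F$ of length at most $m$, with arms in $S$, whose container includes all gross pool pairs of the tame arms in $S$. Use the empty fingerprint if none exists.
>
> **5. Return** the mask $A'$ of pairs in $A$ that are irregular or belong to $X^F$. Predict $f(x,a)=x^\top\tilde\theta_a$ for $a\in S$, and $f(x,a)=\hat\mu(x,a)$ otherwise.

**Lemma 9.** *Let $\zeta\le\sqrt{N/T}$ and $\beta=\Lambda^{C_1}r^3N\sqrt d/(B\epsilon^2)\le1$, where $C_1$ is a suitable absolute constant. SHRINK uses $\tilde O(B)$ rounds, and*
$$\mathbb E\|A'\|\le\tfrac14\|A\|+D\beta,$$
$$\mathbb E\,\nu\{x:|f(x,a)-\mu(x,a)|>\epsilon\text{ for some }a\in A(x)\setminus A'(x)\}\le\beta.$$

**Why the Mask Size Cancels.** Ignoring $r$ and logarithms, a fingerprint has $N/D$ bits. Detecting errors that occupy a $1/D$ fraction of the mask takes $D\sqrt d/\epsilon^2$ plays per bit. The product is $N\sqrt d/\epsilon^2$ for every $D$. The audit selects only about $N/\sqrt d$ arms, so estimating those arms fully costs the same amount.

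**Theorem 10.** *For $N\ge d$, rank $r$ and width $\zeta$, there is a policy such that, for every $\nu$,*
$$\mathbb E[R_T]\le\tilde O\Big(r^{3/2}d^{1/4}\big(\sqrt{NT}+\zeta T\big)\Big).$$

Together with Theorem 6, this gives the minimax rate $\tilde\Theta(d^{1/4}\sqrt{NT})$ for fixed rank, zero width, $N\ge\max(d,2)$ and $T\ge Nd^2$.

## 4 Related Work

Known clusters of arms are studied by Pandey et al. [2007], Jedor et al. [2019] and Carlsson et al. [2021]. Our low-rank model is that of Hamidi et al. [2019]. Their bound scales with $r^2(N+d)$, under further regularity assumptions on the instance. Jun et al. [2019] treat bilinear bandits, in which the learner chooses both vectors. We know of no earlier improvement on $\sqrt{dNT}$ for arbitrary context distributions that uses only the rank or the number of unknown clusters.

The closest minimax results concern the tabular case, where contexts are basis vectors. Lee et al. [2023] obtain $\tilde O(\sqrt{r^3(d+N)T})$ when contexts form $r$ identical groups, and Lu and Zhang [2026] study the optimal regret in that model. For low rank, Jain and Pal [2023] obtain a $\sqrt T$ rate at rank one, with all users served in every round. Jedra et al. [2024] efficiently obtain $\tilde O(r^{5/4}(d+N)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices, and ask whether $\sqrt{\mathrm{poly}(r)(d+N)T}$ is possible.

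At $N=d$, Theorem 10 attains their exponent $3/4$ without those assumptions and for arbitrary features. Theorem 6 shows that this exponent is optimal in that generality. It does not apply to the tabular case.

We use several earlier ideas. The $\sqrt d$ testing rate and its quadratic statistics appear in Ingster et al. [2010] and Kong and Valiant [2018]. Foster et al. [2019] use such statistics for bandit model selection, and Kong et al. [2020] use them for policy value estimation. Lemma 2 adapts the Lewis-weight iteration of Cohen and Peng [2015]. Fingerprints and containers originate in the graph argument of Kleitman and Winston [1982]. Fully observing selected columns is used in matrix completion by Krishnamurthy and Singh [2013].

## 5 Conclusions

An unknown clustering or low-rank structure reduces the statistical cost of an arm from $d$ to $\sqrt d$, and no policy can do better in the worst case. Several questions remain. Our bounds leave the dependence on the rank between $r^{1/4}$ and $r^{3/2}$. We do not know whether Theorem 10 can be achieved in polynomial time or by Thompson sampling, or what the low-rank rate is when $d\gg N$.

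## References

- Carlsson, Dubhashi and Johansson. Thompson sampling for bandits with clustered arms. IJCAI, 2021.
- Chu, Li, Reyzin and Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- Cohen and Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- Foster, Krishnamurthy and Luo. Model selection for contextual bandits. NeurIPS, 2019.
- Hamidi, Bayati and Gupta. Personalizing many decisions with high-dimensional covariates. NeurIPS, 2019.
- Ingster, Tsybakov and Verzelen. Detection boundary in sparse regression. Electronic Journal of Statistics, 2010.
- Jain and Pal. Online low rank matrix completion. ICLR, 2023.
- Jedor, Louëdec and Perchet. Categorized bandits. NeurIPS, 2019.
- Jedra, Réveillard, Stojanovic and Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
- Jun, Willett, Wright and Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
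- Kleitman and Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.
- Kong and Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- Kong, Valiant and Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.
- Krishnamurthy and Singh. Low-rank matrix and tensor completion via adaptive sampling. NeurIPS, 2013.
- Lee, Liu, Abbasi-Yadkori, Jin, Lattimore and Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
- Lu and Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- Pandey, Chakrabarti and Agarwal. Multi-armed bandit problems with dependent arms. ICML, 2007.
- Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

## A Proofs

### A.1 Lemma 1

Say that level $\ell$ *misleads* $x$ if $f_\ell$ has error greater than $\epsilon_\ell$ somewhere in $A_\ell(x)$. If no earlier level misleads $x$, induction shows that $A_\ell(x)$ contains an optimal arm and only arms with gap at most $8\epsilon_\ell$.

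The masks are nested. Hence a round at level $\ell$ has regret at most
$$8\epsilon_\ell+\sum_{j<\ell}8\epsilon_j\mathbf 1\{j\text{ misleads }x_t\}.$$
Contexts arriving after level $j$ are independent of its output. By (1), the terms indexed by $j$ therefore contribute at most
$$\tilde O\Big(\epsilon_jB_j+\frac{T\Gamma}{B_j\epsilon_j}\Big)=\tilde O(\sqrt{\Gamma T})$$
in expectation. There are at most $\Lambda$ levels. ∎

### A.2 Lemma 2

We use the matrix Chernoff inequality [Tropp, 2012]. Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\sum_i\mathbb EX_i=M\succ0$ and $X_i\preceq vM$. For $u\in(0,1)$,
$$(1-u)M\preceq\sum_iX_i\preceq(1+u)M\tag{3}$$
fails with probability at most $2de^{-u^2/(3v)}$. A deterministic summand can be included by splitting it into small pieces. The inequality extends to Poisson samples by the binomial limit.

Put $\alpha=1-1/\Lambda$. For $V\succeq\lambda I$, define
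$$\varphi_V(x)=\mathbf 1_R(x)\min\big(1,\|x\|_{V^{-1}}^{-2\alpha}\big),\qquad\Phi(V)=\lambda I+s\int\varphi_V\,xx^\top d\nu.$$
Since $\|x\|^2_{V^{-1}}\le T^5\le e^\Lambda$, we have $\varphi_V(x)\|x\|^2_{V^{-1}}\le e$.

Let $\delta(V,V')$ be the least $u\ge0$ with $e^{-u}V\preceq V'\preceq e^uV$. This is a metric. The definition of $\varphi_V$ shows that $\Phi$ is monotone and that
$$\delta(\Phi(V),\Phi(V'))\le\alpha\,\delta(V,V').$$
The iterates $\bar V_0=\lambda I$ and $\bar V_{j+1}=\Phi(\bar V_j)$ are therefore increasing. Also $\delta(\bar V_0,\bar V_1)\le\log(1+T^6)\le\Lambda$. For $J=\Lambda^2$ this gives $\delta(\bar V_J,\bar V_{J+1})\le\Lambda e^{-\Lambda}\le1$.

The learner sets $V_0=\lambda I$ and computes, from a fresh batch each time,
$$V_{j+1}=\lambda I+\frac sB\sum_{i=1}^B\varphi_{V_j}(x_i)x_ix_i^\top.$$
We show by induction that w.h.p. $\delta(V_j,\bar V_j)\le1$. If this holds for $j$, then $V_j\preceq e\bar V_{j+1}\preceq e^2\Phi(V_j)$. Each random summand is thus at most $e^3\Lambda^{-4}\Phi(V_j)$. By (3), w.h.p. $\delta(V_{j+1},\Phi(V_j))\le1/\Lambda$. Hence $\delta(V_{j+1},\bar V_{j+1})\le1/\Lambda+\alpha=1$.

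Take $V=V_J$ and $\varphi=\varphi_V$. The triangle inequality gives $\delta(V,\Phi(V))\le3$. Finally, $\varphi\|x\|_{V^{-1}}^2\ge1$ on $R\setminus R^\circ$, so
$$s\,\nu(R\setminus R^\circ)\le\operatorname{tr}(V^{-1}\Phi(V))\le e^3d.\qquad∎$$

### A.3 Lemma 3

Condition on the conclusion of Lemma 2. Put $\Sigma=\int\varphi\,xx^\top d\nu$ and $W=sV^{-1}$. Then $W$ is within a factor $e^3$ of $(\Sigma+\lambda I/s)^{-1}$. For one sample, define
$$Z=n^{-2}\sum_{i\ne j}y_iy_j\,x_i^\top Wx_j.$$
Its mean is $\gamma^\top\Sigma W\Sigma\gamma$. For $\sigma\ge0$ and $l>0$ we have $\sigma-l\le\sigma^2/(\sigma+l)\le\sigma$. Since $\lambda\|\gamma\|^2/s\le1/n$, it follows that
$$e^{-3}(q-1/n)\le\mathbb EZ\le e^3q.$$

For a Poisson process of intensity $nP$ and a symmetric kernel $H$, the sum of $H$ over ordered pairs of distinct points has variance
$$4n^3\int\Big(\int H\,dP\Big)^2dP+2n^2\iint H^2\,dP\,dP.$$
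Using $|y_i|\le2$ and $\Sigma^{1/2}W\Sigma^{1/2}\preceq e^3I$, we obtain
$$\operatorname{Var}Z\le\frac{16}{n}\gamma^\top\Sigma W\Sigma W\Sigma\gamma+\frac{32}{n^2}\operatorname{tr}\big((W\Sigma)^2\big)\le32e^6(qu+u^2),$$
where $u=\sqrt d/n$.

Choose a large constant $b_0$, and then a larger constant $b$. By Chebyshev's inequality, $\mathbb P(Z>b_0u)\le1/4$ if $q\le u$, and $\mathbb P(Z>b_0u)\ge3/4$ if $q\ge bu$. The majority vote over the $\Lambda$ samples errs with probability at most $e^{-\Lambda/8}$. ∎

### A.4 Lemma 4

Condition on the conclusion of Lemma 2. Put $v=Bp/s=\Lambda^4/\eta^2$, and define
$$M=v\lambda I+\sum_ix_ix_i^\top,\qquad\tilde\theta_a=M^{-1}\sum_ix_iy_i.$$
The matrix $M$ dominates $v\lambda I+\sum_i\varphi(x_i)x_ix_i^\top$. The latter has mean $v\Phi(V)$ and random summands at most $e^4\Phi(V)$. By (3), w.h.p. $M\succeq vV/(2e^3)$. Thus $\|x\|^2_{M^{-1}}\le2e^3/v$ on the core.

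Given the sampled contexts, the bias at a point $x$ of the core is at most
$$\|x\|_{M^{-1}}\sqrt{v\lambda}\,\|\theta_a\|\le\sqrt{2e^3\lambda d}\le\eta/2.$$
The noise is a weighted sum of independent bounded variables whose squared weights sum to at most $2e^3\eta^2/\Lambda^4$. By Hoeffding's inequality, its absolute value is w.h.p. at most $\eta/2$. ∎

### A.5 Theorem 5

Suppose every group is a union of true clusters. The merged sample of $a,a'\in G$ is Poisson with intensity $(2B/N)\varphi_G\nu$, and its labels have conditional mean $x^\top(\theta_a-\theta_{a'})/2$. Write $\|\gamma\|_G^2=\int\varphi_G(x^\top\gamma)^2d\nu$.

By Lemma 3, w.h.p. all identical arms are linked, and all linked arms satisfy
$$\|\theta_a-\theta_{a'}\|_G^2\le2bN\sqrt d/B.$$
The new groups are therefore unions of clusters. In particular there are at most $K$ of them, so the rates in Step 4 sum to at most one. Arms in a new group receive identical predictions and so keep a common region.

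Two vectors in a new group are joined by a path through at most $K$ distinct vectors. Their squared distance is thus at most $2bK^2N\sqrt d/B$. Apply Markov's inequality once per cluster. Within the cores of Step 1, the contexts where some allowed arm differs from its representative by more than $\epsilon/2$ have mass $O(K^3N\sqrt d/(B\epsilon^2))$.

By Lemma 2, the cores of Steps 1 and 4 omit total mass $\tilde O(K^2d/(B\epsilon^2))$. By Lemma 4 and Fubini's theorem, the representatives are estimated within $\epsilon/2$ on their cores, except on a set of negligible expected mass.

This proves (1) with $\Gamma=K^3N\sqrt d+K^2d$, and Lemma 1 applies. Masks are evaluated from the stored estimates of earlier levels, so every step takes polynomial time. ∎

### A.6 Theorem 6

All rewards are in $\{-1,1\}$. The KL divergence from a reward with mean $u$ to one with mean zero is at most $u^2$. It suffices to prove the two terms separately, each under a prior.

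**The term $\sqrt{dT}$.** Let contexts be uniform basis vectors. Let $\theta_1$ be uniform on $\{\pm\Delta\}^d$, with $\Delta=\sqrt{d/T}/4$, and let all other arms be zero. Flipping one coordinate changes the law of the history by KL divergence at most $4\Delta^2T/d=1/4$. By Pinsker's inequality, each round is played suboptimally with probability at least $1/4$. The regret is at least $\Delta T/4$.

Since $r\le d$, this proves the whole theorem when $N<10^8$. Assume now that $N\ge10^8$.

**The instance.** Take $r$ disjoint blocks of $d'=\lfloor d/r\rfloor$ coordinates. A context chooses a uniform block and has independent uniform entries $\pm1/\sqrt{d'}$ there. Put
$$\bar T=T/r,\qquad n=\lceil10^5\bar T/N\rceil,\qquad L=8\log T,\qquad\Delta^2=10^{-6}\sqrt{d'}/(Ln).$$
Independently for each block $i$, draw a uniform *special arm* $a^*_i$ and a vector $\vartheta_i$ with independent uniform entries $\pm\Delta$ on that block. Set $\theta_a=\sum_{i:a_i^*=a}\vartheta_i$.

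The rank is at most $r$, and there are at most $r+1$ clusters. Also $\|\theta_a\|^2\le d\Delta^2\le1$, since $T\ge Nd^2$.

**Special arms are rarely played.** Fix a block $i$, condition on the parameters of the other blocks, and write $\vartheta=\vartheta_i$. Let $M_i$ count the plays of $a_i^*$ on contexts of block $i$. Let $\mathcal F$ consist of $a_i^*$ and the history, stopped after the $n$-th such play or at time $T$. Let $P$ be the law of $\mathcal F$, and let $P_0$ be its law when $\vartheta$ is replaced by zero.

Write $\sum^*$ for a sum over the special plays up to the stopping time. Suppose $v_t$ is determined by the parameters and the history before round $t$. Hoeffding's inequality gives $(v_t^\top x_t)^2\le L\|v_t\|^2/d'$ except with conditional probability $2T^{-4}$. Hence, however the learner assigns contexts to arms,
$$\mathbb E\sum\nolimits^*(v_t^\top x_t)^2\le\frac{2Ln}{d'}\,\mathbb E\max_t\|v_t\|^2.\tag{4}$$

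Taking $v_t=\vartheta$ and comparing with $P_0$, the chain rule bounds the mutual information by $I(\vartheta;\mathcal F)\le2Ln\Delta^2$. The coordinates of $\vartheta$ are independent, so Pinsker's inequality gives
$$\mathbb E\big\|\mathbb E[\vartheta\mid\mathcal F]\big\|^2\le2\Delta^2I(\vartheta;\mathcal F)\le4Ln\Delta^4.$$
Let $\bar\vartheta_t$ be the conditional mean of $\vartheta$ given $a_i^*$ and the stopped history before round $t$. Doob's inequality gives $\mathbb E\max_t\|\bar\vartheta_t\|^2\le16Ln\Delta^4$. Applying (4) again,
$$\mathrm{KL}(P\|P_0)\le\mathbb E\sum\nolimits^*(\bar\vartheta_t^\top x_t)^2\le32L^2n^2\Delta^4/d'=32\cdot10^{-12}.$$

Under $P_0$ the plays are independent of $a_i^*$, so $P_0(M_i\ge n)\le\bar T/(Nn)\le10^{-5}$. Pinsker's inequality gives $P(M_i\ge n)\le2\cdot10^{-5}$. The number of contexts in the block has second moment at most $2\bar T^2$. By Cauchy–Schwarz,
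$$\mathbb EM_i\le n+\sqrt{4\cdot10^{-5}}\,\bar T\le\bar T/64.$$

**The regret.** The mean reward of the current block's special arm is symmetric, with second moment $\Delta^2$ and fourth moment at most $3\Delta^4$. Its positive part therefore has expectation at least $\Delta/(2\sqrt3)\ge\Delta/4$.

The learner earns a nonzero mean only on special plays. By Cauchy–Schwarz, its expected total reward is at most $\sqrt{T/64}\sqrt{T\Delta^2}=T\Delta/8$. The regret is thus at least
$$T\Delta/8\ge c(rd)^{1/4}\sqrt{NT/\log T}.\qquad∎$$

### A.7 Theorem 7

Put $N'=\lfloor d/4\rfloor$, $L=8\log T$ and $\Delta^2=dN'/(64LT)$. A uniform arm $a^*\in[N']$ has a uniform vector $\vartheta\in\{\pm\Delta\}^d$, and all other arms are zero. Rewards are $\pm1$. Since $T\ge d^3$, we have $\|\vartheta\|\le1$.

Let $\Pi_t$ project onto the orthogonal complement of the $N'$ vectors $\mathbb E[\vartheta\mid a^*=a,\text{ history before }t]$. Draw $x_t$ uniformly from the unit sphere in the range of $\Pi_t$.

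Conditionally on $a^*$ and the observed past, every reward is a fair sign. The learner's expected reward is therefore zero, and the history is independent of $a^*$. In particular, $a^*$ is played $T/N'$ times in expectation.

The sphere spans at least $3d/4$ dimensions, so $(\vartheta^\top x_t)^2\le L\Delta^2$ except with probability $2T^{-3}$. Comparing with zero-mean rewards as in A.6, the mutual information $I$ between $\vartheta$ and the history satisfies
$$I\le2L\Delta^2T/N'=d/32.$$

For a fixed projection $Q$ of rank at most $N'$, Gaussian linearization gives $\mathbb E\exp(\|Q\vartheta\|^2/(4\Delta^2))\le2^{N'/2}$. The Donsker–Varadhan inequality then yields
$$\mathbb E\|\vartheta-\Pi_t\vartheta\|^2\le\Delta^2(4I+2N'\log2)\le d\Delta^2/2.$$
As $\|\vartheta\|=\Delta\sqrt d$, this implies $\mathbb E\|\Pi_t\vartheta\|\ge\Delta\sqrt d/2$. The optimal expected reward in round $t$ is at least $c\,\mathbb E\|\Pi_t\vartheta\|/\sqrt d\ge c\Delta/2$. Summing over rounds proves the claim. ∎

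### A.8 Lemma 8

Each acceptance at least doubles the determinant. After $j$ acceptances, the trace bound gives $2^j\le(1+j/\lambda)^{2r}$. For $j=h+1$ this would imply $2^\Lambda\le1+(h+1)T^4$, which is false for large $C_0$.

Thus $|U_a|\le h$. Each vector in $U_a$ is exposed on at most $2k$ pool pairs of $a$, which proves the size bound.

For the second claim, start with the empty fingerprint. While there is a tame $a\in S$ for which $w_a^*$ is not plausible, append $(a,w_a^*)$. This vector is exposed on more than $2k$ pool pairs of $a$, and at most $k$ of those are loud. Appending it causes a new acceptance at more than $k$ pool contexts. At most $n_0h$ acceptances are possible in total, so the process stops within $n_0h/k$ steps.

Now let $a\in S$ be tame, and let $(x,a)$ be a pool pair outside $X^F$. Since $w_a^*$ is plausible, it was offered when $U_a$ was built. Whether or not it was accepted,
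$$w_a^*w_a^{*\top}\preceq\lambda I+\sum_{w\in U_a}ww^\top.$$
No vector in $U_a$ is exposed at $x$, and $\Sigma_x\succeq\lambda I$. Taking the trace against $\Sigma_x^{-1}$ gives
$$\|w_a^*\|^2_{\Sigma_x^{-1}}\le2r+h\le2h.$$

Every vector $w$ accepted into $\Sigma_x$ comes from a quiet pair, so $|z(x)^\top w|\le4\eta$. Hence
$$\|z(x)\|^2_{\Sigma_x}\le2r\lambda+16h\eta^2\le17h\eta^2.$$
By Cauchy–Schwarz, $|Y(x,a)|\le\sqrt{34}\,h\eta+2\eta\le8h\eta$. The pair is therefore not gross. ∎

### A.9 Lemma 9

SHRINK uses $O(\Lambda^2)$ batches. Let $\pi=\nu\{x:A(x)\ne\emptyset\}$. Both inequalities are immediate if $\pi\le\beta$, so assume $\pi>\beta$. The factors hidden below do not depend on $C_1$, which is chosen last. The condition $\beta\le1$ implies $\eta\ge2\sqrt{N/T}$.

**The fit.** In a model of rank at most $r$, choose a basis of arm vectors with maximal volume. By Cramer's rule, every arm has coefficients in $[-1,1]$ in this basis. The model is thus described by $r(N+d)\le2rN$ numbers in $[-1,1]$. Taking one model from each occupied grid cell of side $T^{-4}$ shows that $\log|\mathcal H|=O(rN\log T)$.

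For each member of $\mathcal H$, the excess squared loss over $\mu$ is bounded by $4$ in absolute value, and its variance is at most $16$ times its mean. By Bernstein's inequality and a union bound, w.h.p. the mean squared error of $\hat\mu$ is
$$O\big((\zeta+1/T)^2+(\log|\mathcal H|+\Lambda)/B\big).$$
Each allowed arm is played with probability at least $1/D$. Writing $g=\mu-\hat\mu$, we obtain
$$\sum_a\int_{R_a}g(x,a)^2d\nu\le\tilde O(rND/B).\tag{5}$$
If $D\le\sqrt d$, Markov's inequality completes the proof. Assume from now on that $D>\sqrt d$.

Apply the basis representation to both $\theta^\circ$ and $\hat\mu$, and round the coefficients to the grid. This gives $z(x)\in[-1,1]^{2r}$ and $w_a^*\in\mathcal W$ with
$$|g(x,a)-z(x)^\top w_a^*|\le\zeta+2r/T^2\le\eta.\tag{6}$$

**An ideal experiment.** Condition on $\hat\mu$, the weights $\varphi_a$ and the counts $\hat m_a$. W.h.p. they satisfy (5), Lemma 2, and the Chernoff bounds
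$$\nu(R_a)/2\le\hat m_a\le2\nu(R_a)+2\Lambda/B.\tag{7}$$

In the ideal experiment all labeled samples are exactly independent Poisson samples. The estimation sample of Step 3 is generated for *every* arm, although the learner sees it only for arms in $S$. This experiment has three properties:

- the events $\{a\in S\}$ are independent;
- $S'$ is an independent copy of $S$;
- the regular pairs, the complete table $Y$ and the pool are jointly independent of $S$.

We check that the real and ideal experiments can be coupled w.h.p. For fixed $x$, the variables $\omega_a/D$ with $a\in A(x)$ lie in $[0,1]$, and their sum has mean at most $1+\log D\le\Lambda$. The sum exceeds $\Lambda^2$ with negligible probability. So the audit rates w.h.p. sum to at most one at $x$.

For Step 3, the sums of $p_a$ over $S\cap A(x)$ and over $S'\cap A(x)$ have a common mean. Their terms are independent and lie in $[0,1/\Lambda]$. If the mean is at least $1/2$, then $x$ is crowded w.h.p. Otherwise the first sum is at most one w.h.p.

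In both steps, Fubini's theorem and (2) give the coupling. We work in the ideal experiment from here on.

**Selection probabilities.** Put
$$q_a=\int\varphi_a\,g(x,a)^2d\nu,\qquad\tau=\Lambda^2D\sqrt d/B,\qquad\sigma_a=\mathbb P(a\in S).$$
By Lemma 3, arm $a$ is w.h.p. selected if $\omega_aq_a\ge b\tau$, and w.h.p. not selected if $\omega_aq_a\le\tau$. In particular, w.h.p. every arm with $q_a\ge b\tau$ belongs to $S$.

Since $\mathbb P(\omega_a\ge u)=1/u$ for $1\le u\le D$, we also have
$$q_a\le2b\tau(\sigma_a+1/D)\quad\text{whenever }q_a\le b\tau.\tag{8}$$
Likewise, by (5),
$$\mathbb E|S'|\le1+\sum_aq_a/\tau=\tilde O(rN/\sqrt d).\tag{9}$$

**Irregular pairs.** We measure sets of pairs by $\nu$ times counting measure. There are three sources of irregularity.

First, the first cores omit total mass $\tilde O(Nd/B)$.

Second, by Markov's inequality and (7), the crowded contexts have $\nu$-mass at most $4\sum_{a\in S'}p_a\nu(R_a)\le8\kappa|S'|$. By (9), their pairs have expected mass $\tilde O(Dr^3N\sqrt d/(B\epsilon^2))$.

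Third, the second cores omit mass at most
$$\frac{e^3\kappa}{\Lambda}\sum_a\frac1{p_a}\le e^3N\kappa+\frac{e^3}{\Lambda}\sum_a\hat m_a\le\frac{\|A\|}{8}+\tilde O\Big(\frac{r^2Nd}{B\epsilon^2}\Big).$$

Since $d\le D\sqrt d$, the irregular pairs have expected mass at most
$$\|A\|/8+\tilde O\big(Dr^3N\sqrt d/(B\epsilon^2)\big).\tag{10}$$

**The pool.** By Lemma 4 and Fubini's theorem, the regular pairs with $|Y-g|>\eta$ have negligible expected mass. W.h.p. none is a pool pair. Then (6) and Lemma 8 show that the fingerprint sought in Step 4 exists, because $n_0h/k=m$.

Chernoff bounds give $B\pi/2\le n_0\le2B\pi$ w.h.p. Since $\varphi_a=1$ on regular pairs, they also give, for every arm $a$ and both $u\in\{\eta,7h\eta\}$,
$$\#\{\text{pool pairs of }a\text{ with }|g|>u\}\le2Bq_a/u^2+\Lambda.\tag{11}$$

A loud pool pair has $|g|>\eta$. Moreover, for large $C_1$,
$$k\ge\frac{B\beta D}{256hN}\ge\frac{2Bb\tau}{\eta^2}+\Lambda.$$
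By (11), an arm that is not tame therefore has $q_a\ge b\tau$, and so belongs to $S$.

**From selected arms to all arms.** Condition on the regular pairs, the table and the pool. This leaves the law of $S$ unchanged. For any fingerprint $F'$ of length at most $m$, let $\mathcal M(F')$ be the set of tame arms having a gross pool pair outside $X^{F'}$. Each of these sets is now fixed, so
$$\mathbb P(\mathcal M(F')\cap S=\emptyset)\le\exp\Big(-\sum_{a\in\mathcal M(F')}\sigma_a\Big).$$

The logarithm of the number of such fingerprints is at most $m\log(1+N|\mathcal W|)=\tilde O(r^3N/D)$. The chosen fingerprint satisfies $\mathcal M(F)\cap S=\emptyset$. A union bound thus gives, w.h.p.,
$$\sum_{a\in\mathcal M(F)}\sigma_a=\tilde O(r^3N/D).$$
Arms in $\mathcal M(F)$ are unselected, so they have $q_a<b\tau$. By (8),
$$\sum_{a\in\mathcal M(F)}q_a\le\tilde O(\tau r^3N/D)=\tilde O(r^3N\sqrt d/B).$$

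Call a context *missed* if it has a gross pair outside $X^F$ at an unselected arm. Unselected arms are tame, so for a missed pool context that arm lies in $\mathcal M(F)$. Gross pool pairs have $|g|>7h\eta=7\epsilon/9$. By (11),
$$\#\{\text{missed pool contexts}\}\le\tilde O(r^3N\sqrt d/\epsilon^2).\tag{12}$$
Also, Lemma 8 and $\|A\|\ge\pi D/2$ give
$$\#\{\text{pool pairs in }X^F\}\le2khN=n_0D/64\le B\|A\|/16.\tag{13}$$

**From the pool to $\nu$.** Now condition on everything except the pool. The container is determined by the description $(F,(U_a)_a)$. This description ranges over a fixed family of size $e^H$, where $H=\tilde O(r^3N)$.

For a fixed $\psi:\mathcal X\to[0,1]$ we have $\mathbb Ee^{-\psi}\le e^{-\mathbb E\psi/2}$. Assign two such functions to each description. Markov's inequality and a union bound show that, w.h.p., all of them satisfy
$$B\int\psi\,d\nu\le2\sum_{x\in\text{pool}}\psi(x)+2(H+\Lambda).$$

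First take $\psi(x)=|\{a:(x,a)\in X^F\}|/D$. By (13), the container has mass at most $\|A\|/8+\tilde O(Dr^3N/B)$. Adding (10) proves the bound on $\mathbb E\|A'\|$ for large $C_1$.

Next take $\psi$ to be the indicator of a missed context. By (12), missed contexts have mass $\tilde O(r^3N\sqrt d/(B\epsilon^2))$.

Finally, consider a context $x$ that is not missed and at which $|Y-g|\le\eta$ on all regular pairs. Let $a\in A(x)\setminus A'(x)$. If $a\in S$, the prediction error is at most $\eta$. Otherwise the pair is not gross, and the error is $|g|\le8h\eta+\eta\le\epsilon$. This proves the second bound. ∎

### A.10 Theorem 10

First suppose $\zeta\le\sqrt{N/T}$. We construct a completion procedure. If $\beta>1$, then (1) is trivial, so assume $\beta\le1$.

Let $D$ run through the powers of two from $2^{\lceil\log_2N\rceil}$ down to $1$. For each $D$, call SHRINK $\Lambda$ times. Each call is applied to the current mask restricted to the contexts with more than $D/2$ arms. On those contexts, replace the mask by $A'$ and store the predictions for the removed pairs.

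Let $\pi_j$ be the mass of contexts with more than $D/2$ arms after $j$ calls. By Markov's inequality and Lemma 9,
$$\mathbb E\pi_{j+1}\le\mathbb E\pi_j/2+2\beta.$$
Hence $\mathbb E\pi_\Lambda\le2^{-\Lambda}+4\beta$. Empty the masks of these remaining contexts and give them arbitrary predictions. Every mask now has at most $D/2$ arms.

After the last value of $D$, every pair has a prediction. The $O(\Lambda^2)$ calls take $\tilde O(B)$ rounds, and the contexts with an error greater than $\epsilon$ have expected mass $\tilde O(\beta)$. This is (1) with $\Gamma=r^3N\sqrt d$. Lemma 1 gives regret $\tilde O(r^{3/2}d^{1/4}\sqrt{NT})$.

If $\zeta>\sqrt{N/T}$, restart this policy every $T'=\lfloor N/\zeta^2\rfloor$ rounds. Then $\zeta\le\sqrt{N/T'}$ and $\lceil T/T'\rceil\sqrt{NT'}\le3\zeta T$, which proves the theorem. ∎
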